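# PERSISTENCE OF ISOLATED CALM STATIONARY POINTS UNDER $C^1$ PERTURBATIONS: AN EXACT CRITERION AND ITS UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary point of a smooth function on a convex polyhedron, or a Kuhn–Tucker point of a $C^2$ nonlinear program, at which the linearized optimality system has only the zero solution. We prove that the point survives all $C^1$-small perturbations of the objective (for nonlinear programs, of all the data) if and only if the set of critical directions of negative curvature is not contractible. On a polyhedron, it survives all small continuous perturbations of the optimality condition if and only if that set has Euler characteristic different from 1. The first property is undecidable for isolated stationary points of quadratic programs, even with a fixed objective in 13 variables. Failure of the second is complete for the counting class $\mathrm{C_=P}$ on an explicit family of quadratic programs.

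**Keywords:** generalized equations, isolated calmness, subinvertibility, contingent derivatives, h-cobordism, undecidability.

## 1. Introduction

A sensitivity theorem must show that a perturbed problem still has solutions, and it must say where they are. This paper concerns the first of these tasks for the optimality condition

$$0\in F(x)-p(x),\qquad F(x)=\nabla h(x)+N_C(x). \tag{1.1}$$

Here $h$ is a smooth objective, $N_C$ is the normal cone mapping of a convex polyhedron $C\subset\mathbb R^n$, and the perturbation $p$ is merely continuous and uniformly small. Let $\bar x$ be a solution for $p=0$.

King and Rockafellar [**13**] showed that the second task requires only a condition on the contingent derivative:

$$0\in DF(\bar x|0)(u)\ \Longrightarrow\ u=0. \tag{1.2}$$

It confines the solutions near $\bar x$ to a ball of radius $O(\|p\|)$, a property now called isolated calmness. For existence they assumed *subinvertibility*, meaning that $F^{-1}$ locally contains a closed mapping with nonempty convex values. They saw this extra hypothesis as what separated their theorem from the classical implicit function theorem, and they hoped that a condition on an adjoint derivative would replace it. We ask for the exact replacement: given (1.2), what must the derivative satisfy for solutions to persist?

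The answer depends on one set. Let $K$ be the critical cone and $Q$ the Hessian of $h$ at $\bar x$, and put

$$L=\{u\in K\mid \langle Qu,u\rangle<0\}. \tag{1.3}$$

Under (1.2), we prove that $\bar x$ persists under all continuous perturbations exactly when the Euler characteristic $\chi(L)$ differs from 1. In optimization, however, the perturbations are gradients. This is so, for instance, when an expected objective is replaced by a sample average. Our main result is that, under (1.2), *$\bar x$ persists under gradient perturbations exactly when $L$ is not contractible.* This holds in every dimension. It also holds for $C^2$ nonlinear programs under $C^1$ perturbations of all the data, with no hypothesis beyond (1.2) for the Kuhn–Tucker system.

Every finite simplicial complex is homotopy equivalent to the set $L$ of a very simple quadratic program. It follows that *no algorithm can decide whether an isolated stationary point of a quadratic program persists under gradient perturbations.* In particular, no first-order formula built from the usual primal or adjoint derivatives characterizes this property. King and Rockafellar found that, under their hypotheses, constant perturbations determine the derivative of the solution mapping. For existence, not even polynomial perturbations of computably bounded degree are an adequate test.

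The exact stability criteria available so far either demand uniqueness as well or concern local minimizers. Robinson's strong regularity [**20**] and Kojima's strong stability [**15**] are of the first kind. So is the coderivative criterion, which for polyhedral $C$ is equivalent to strong regularity [**4**]. Of the second kind are the characterizations of robust isolated calmness by Dontchev and Rockafellar [**5**] and by Ding, Sun and Zhang [**3**]. They correspond to $L=\emptyset$.

At other stationary points there are well-known sufficient conditions: nonzero degree (Gowda and Pang [**9**]) and, for perturbations of the objective, nontrivial critical groups (see [**2**]). Ouyang and Milzarek [**19**] have recently computed the degree from the topology of the directions of negative curvature, in a study of metric regularity. The sufficiency halves of our criteria follow these lines, and the necessity of nonzero degree is in the tradition of Hopf and O'Neill [**18**].

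The principal new step is the converse for gradients, which requires removing a constrained stationary point by changing only the objective. We pass to a Moreau envelope, remove its critical point, and return to the constrained problem through a barrier function. The use of cobordism theory at an isolated critical point of an unconstrained function goes back to H. C. King [**14**]. That method meets a fundamental group obstruction, and it is unavailable in dimension five. We show that the structure of a quadratic form on a convex cone eliminates both difficulties.

The closest undecidability theorem we know is that of Franek and Krčál [**8**], on robust solvability of piecewise linear systems with many more unknowns than equations. Their problem is decidable for square systems. Ours is a square system, and the undecidability comes from the restriction to gradients.

## 2. Contingent Derivatives and Negative Curvature.

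We write $B$ and $S$ for the closed unit ball and the unit sphere, $\simeq$ for homotopy equivalence, and $\|p\|_U=\max_U|p|$. The empty set is not contractible, and $\chi(\emptyset)=0$. Fix smooth cutoffs $\eta_r(x)=\eta_1(x/r)$ with values in $[0,1]$, equal to 1 near $rB$, supported in the interior of $2rB$, and satisfying $|\nabla\eta_r|\le 2/r$.

We say that $\bar x$ *persists* under a class of continuous perturbations if, for every closed ball $U$ centered at $\bar x$, there is $\varepsilon>0$ such that (1.1) has a solution in $U$ for every $p$ in the class with $\|p\|_U\le\varepsilon$. A *gradient perturbation* is one of the form $p=\nabla g$ with $g\in C^1(\mathbb R^n)$.

The contingent derivative $DF(\bar x|0)$ is the mapping whose graph is the contingent cone to $\operatorname{gph}F$ at $(\bar x,0)$. For polyhedral $C$, let $K=\{u\in T_C(\bar x)\mid\langle\nabla h(\bar x),u\rangle=0\}$. The reduction lemma [**6**, Lemma 2E.4] states that, for all $(u,w)$ near $(0,0)$,

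$$w-\nabla h(\bar x)\in N_C(\bar x+u)\iff w\in N_K(u). \tag{2.1}$$

Hence $DF(\bar x|0)$ is the mapping

$$F_0(u)=Qu+N_K(u).$$

Since $N_K(u)$ is orthogonal to $u$, the set $L$ consists of those $u$ with $\langle w,u\rangle<0$ for some $w\in F_0(u)$. It is therefore determined by the contingent derivative alone.

Until the end of Section 4, $K$ is any closed convex cone, $Q$ is any symmetric matrix, and $q(u)=\frac12\langle Qu,u\rangle$. With $K^*=\{w\mid\langle w,x\rangle\ge0\ \ \forall x\in K\}$, we have

$$N_K(x)=\{-w\mid w\in K^*,\ \langle w,x\rangle=0\},\qquad x\in K.$$

Call the pair $(Q,K)$ *isolated* if $0\in F_0(u)$ only for $u=0$. The graph of $F_0$ is a closed cone, so in that case there is $m>0$ with

$$\operatorname{dist}(0,F_0(u))\ge m|u|\quad\text{for all }u. \tag{2.2}$$

We shall compare $F_0$ with the gradient of an unconstrained function. Let $\mathcal H_n$ be the set of $C^1$ functions $H:\mathbb R^n\to\mathbb R$ that are positively homogeneous of degree two and satisfy

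$$\mu(H):=\min_S|\nabla H|>0.$$

Distances in $\mathcal H_n$ are measured by the norm $\max_S|\nabla H|$. By Euler's identity, $\mu(H)>0$ says that 0 is a regular value of $H|_S$. Thus

$$A^-(H)=\{z\in S\mid H(z)\le0\},\qquad A^+(H)=\{z\in S\mid H(z)\ge0\}$$

are compact manifolds with a common boundary. They are homotopy equivalent to $\{H<0\}$ and $\{H>0\}$, respectively, and their homeomorphism types are locally constant on $\mathcal H_n$. The functions that are smooth on $S$ are dense in $\mathcal H_n$.

The degree of $\nabla H$ on a ball about the origin is

$$\deg\nabla H=1-\chi(A^-(H)). \tag{2.3}$$

This is Morse's index formula [**16**] for the ball: $\nabla H$ points inward exactly where $H<0$, and its tangential part points out of $A^-(H)$ along the boundary of that set.

When $Q+\frac12I$ is positive semidefinite, define the Moreau envelope

$$e(z)=\min_{x\in K}\big\{q(x)+\tfrac12|x-z|^2\big\},$$

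and let $P(z)$ be the unique minimizer. The map $P$ is Lipschitz continuous and is characterized by $z-P(z)\in F_0(P(z))$. Moreover $\nabla e(z)=z-P(z)$.

**Proposition 2.1.** *Suppose that $Q+\frac12I$ is positive semidefinite. Then $(Q,K)$ is isolated if and only if $e\in\mathcal H_n$, and in that case $L\simeq A^-(e)$.*

**Proof.** The zeros of $\nabla e$ are the fixed points of $P$, which are the solutions of $0\in F_0(z)$. This proves the first assertion.

Since $e\le q$ on $K$, we have $L\subset\{e<0\}$. Also $P$ maps $\{e<0\}$ into $L$. If $z'$ lies on the segment from $z$ to $P(z)$, then

$$e(z')\le q(P(z))+\tfrac12|P(z)-z'|^2\le e(z).$$

If in addition $z\in L$, then $z'\in K$, and the convexity of $q+\frac12|\cdot-z|^2$ gives $q(z')\le q(z)<0$. Hence $P$ and the inclusion are homotopy inverses. □

In particular, after scaling $Q$, we see that $\chi(L)$ is defined for every isolated pair. We also need a standard deformation argument.

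**Proposition 2.2.** *Let $D\subset\mathbb R^n$ be a closed convex set with nonempty interior, or a set defined by finitely many $C^1$ inequalities that satisfy the Mangasarian–Fromovitz condition at each point of $D$. Let $G\in C^1(\mathbb R^n)$ satisfy*

$$\operatorname{dist}(0,\nabla G(x)+N_D(x))\ge c>0\quad\text{on }D.$$

*Then each set $\{x\in D\mid G(x)\le -T\}$ is a deformation retract of $D$.*

**Proof.** The tangent cone $T_D(x)$ is polar to $N_D(x)$ and has nonempty interior. Its interior therefore contains a unit vector $v$ with $\langle\nabla G(x),v\rangle<-c/2$. The same $v$ has both properties at nearby points of $D$.

A partition of unity gives a bounded smooth vector field that points into $D$ and along which $G$ decreases at rate at least $c/2$ on $D$. Its forward flow preserves $D$. Each trajectory enters the sublevel set at a finite time that depends continuously on the initial point. Stop the flow at that time. □

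## 3. Erasing the Critical Point of a Homogeneous Function.

Say that $G\in C^1(\mathbb R^n)$ *follows* $H\in\mathcal H_n$ if

$$\limsup_{|z|\to\infty}\frac{|\nabla G(z)-\nabla H(z)|}{|z|}<\frac{\mu(H)}8.$$

Call $H$ *erasable* if it is followed by a function without critical points.

**Lemma 3.1.** *If $H$ is erasable and $G_1$ follows $H$, then some $C^1$ function without critical points coincides with $G_1$ outside a compact set. Erasability is constant along continuous paths in $\mathcal H_n$.*

**Proof.** Let $G_0$ follow $H$ and have no critical points. Choose $\varepsilon<\mu(H)/8$ larger than both upper limits. Integration along rays gives $|G_0-G_1|\le\varepsilon|z|^2+c$ for some constant $c$.

Put $G=\eta_RG_0+(1-\eta_R)G_1$. For large $R$ and all $|z|\ge R$,

$$|\nabla G(z)-\nabla H(z)|\le5\varepsilon|z|+2c/R<\mu(H)|z|.$$

Near $RB$ we have $G=G_0$. So $G$ has no critical points.

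Taking $G_1=H$, we obtain a function without critical points that follows every $H'$ at distance less than $\min\{\mu(H),\mu(H')\}/8$ from $H$. This condition is symmetric in $H$ and $H'$, so erasability is locally constant. □

We use the h-cobordism theorem in its relative form [**22**], [**26**, Chapter 5]. Let $W$ be a compact smooth cobordism, of dimension at least six, between manifolds with boundary $W_-$ and $W_+$. Suppose that its side boundary is given as a product $\partial W_-\times[0,1]$. If $W_-$ is simply connected and both inclusions $W_\pm\subset W$ are homotopy equivalences, then this product structure extends to a diffeomorphism $W\cong W_-\times[0,1]$.

**Proposition 3.2.** *Let $H\in\mathcal H_n$ have $A^-(H)$ contractible. Then $H$ is erasable in each of the following cases:*

*(a) $n\le4$;*

*(b) $n\ge6$ and $A^+(H)$ is contractible.*

**Proof.** By Lemma 3.1 we may assume that $H$ is smooth on $S$.

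(a) The function $|z|z_1$ is erasable. Indeed, it is followed by $z_1\sqrt{1+|z|^2}$, whose partial derivative in $z_1$ is positive. For $n=1$, the function $H$ is joined to $\pm|z|z_1$ by a segment in $\mathcal H_1$.

For $2\le n\le4$, the set $A^-(H)$ is a smooth closed disc. When $n=4$ this is Alexander's theorem on smooth 2-spheres in $S^3$, since the boundary of a compact contractible 3-manifold is a 2-sphere. By the disc theorem [**12**, Chapter 8], an isotopy of $S$ carries $A^-(H)$ to the hemisphere $\{z_1\le0\}$. This joins $H$ in $\mathcal H_n$ to a function with the same signs as $|z|z_1$. The segment from that function to $|z|z_1$ lies in $\mathcal H_n$, because their gradients have the same direction on their common zero set. Lemma 3.1 now applies.

(b) Choose $\delta>0$ so that $H|_S$ has no critical value in $[-\delta,\delta]$. Put

$$W=\{z\in B\mid |H(z)|\le\delta\},\qquad W_\pm=\{z\in B\mid H(z)=\pm\delta\}.$$

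Radial projection identifies $W_\pm$ with $\{z\in S\mid\pm H(z)\ge\delta\}\cong A^\pm(H)$, and $W$ is star-shaped. All three sets are therefore contractible.

The side $W\cap S$ is a product $\partial W_-\times[-\delta,\delta]$ with $H$ as second coordinate. The h-cobordism theorem gives a smooth function $g:W\to[-\delta,\delta]$ without critical points that agrees with $H$ on $\partial W$.

Let $G=g$ on $W$ and $G=H$ elsewhere. This function is locally Lipschitz. At each point of $\partial W$, some vector has positive inner product with both $\nabla g$ and $\nabla H$. On $W_\pm$ this holds because the two gradients have the same direction. On the side it holds because they have the same nonzero tangential part.

Thus every point of $\mathbb R^n$ has a neighborhood on which $\langle\nabla G,v\rangle\ge1$ almost everywhere, for some fixed vector $v$. A mollification of $G$ with sufficiently small radius consequently has no critical points in $3B$. Outside $3B$ its gradient is uniformly close to $\nabla H$, since $\nabla H$ is Lipschitz. It therefore follows $H$ and has no critical points. □

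Proposition 3.2 omits dimension five and places a condition on $A^+$. Neither restriction is needed for our envelopes. A linear change of variables puts any quadratic form into the shape

$$q(a,b)=-\tfrac14|a|^2+q_+(b),\qquad(a,b)\in\mathbb R^\nu\times\mathbb R^k, \tag{3.1}$$

with $q_+$ positive semidefinite.

**Proposition 3.3.** *Let $(Q,K)$ be isolated, with $q$ as in (3.1). If $L$ is contractible, then $e$ is erasable.*

**Proof.** Suppose first that $k=0$. Then $L=K\setminus\{0\}$, so $K$ is not a subspace. Choose $x\in K$ with $-x\notin K$. Writing $\Pi$ for projection, we have $P=2\Pi_K$, and Moreau's decomposition gives

$$\nabla e(z)=\Pi_{-K^*}z-\Pi_Kz.$$

If this equals $x$, then $x+\Pi_Kz\in K\cap(-K^*)=\{0\}$, contrary to $-x\notin K$. So $e-\langle x,\cdot\rangle$ has no critical points, and it follows $e$.

Now let $k\ge1$. We have $\nu\ge1$ because $L\neq\emptyset$. For $0\le\tau\le1$ define

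$$H_\tau(\alpha,\beta)=\min_{(a,b)\in K}\big\{q(a,b)+\tfrac12|a-\alpha|^2+\tfrac12|\tau b-\beta|^2\big\}.$$

The form $\frac14|a|^2+q_+(b)$ is positive on $K\setminus\{0\}$, because its zeros lie in the kernel of $Q$ and the pair is isolated. Hence minimizers exist and are locally bounded, uniformly in $\tau$. By strict convexity, all minimizers have the same $(a,\tau b)$. It follows that

$$\nabla H_\tau(\alpha,\beta)=(\alpha-a,\ \beta-\tau b)$$

exists and is jointly continuous in $(\tau,\alpha,\beta)$.

If this gradient vanishes, the optimality condition for $(a,b)$ reads $0\in F_0(a,b)$. Then $(a,b)=0$, and so $(\alpha,\beta)=0$. Thus $H_\tau$ is a path in $\mathcal H_n$ from $H_1=e$ to a function

$$H_0(\alpha,\beta)=\omega(\alpha)+\tfrac12|\beta|^2,\qquad\omega\in\mathcal H_\nu.$$

It suffices to erase $H_0$. Proposition 2.1 and the contraction of $\beta$ to zero give

$$L\simeq\{H_0<0\}\simeq\{\omega<0\}.$$

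If $\nu\le4$, then Proposition 3.2(a) and Lemma 3.1 give a function $G$ without critical points that equals $\omega$ outside a compact set. The function $G(\alpha)+\frac12|\beta|^2$ then shows that $H_0$ is erasable.

If $\nu\ge5$, then $n\ge6$. By Proposition 3.2(b), we need only show that $Y=\{H_0>0\}$ is contractible. It is acyclic by Alexander duality. Separate the last coordinate, writing $H_0(z',s)=H'(z')+\frac12s^2$, and cover $Y$ by the open sets

$$Y_\pm=\{(z',s)\in Y\mid\pm s>0\ \text{ or }\ H'(z')>0\}.$$

For large $c$, increasing $s$ deforms $Y_+$ onto its convex subset $\{s\ge c|z'|+1\}$. So $Y_+$ is contractible, and likewise $Y_-$. Since $Y$ is acyclic, the Mayer–Vietoris sequence shows that $Y_+\cap Y_-$ is nonempty and connected. By van Kampen's theorem $Y$ is simply connected. Being acyclic, it is contractible. □

## 4. The Basic Case.

Say that a perturbation $p$ *removes* the solution of $0\in F_0(x)$ if $p(x)\notin F_0(x)$ for every $x$. We place no restriction on the size of $p$, since a compactly supported perturbation can later be made small by scaling.

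**Theorem 4.1.** *Let $K$ be a closed convex cone and let $(Q,K)$ be isolated.*

*(a) The solution is removed by some compactly supported continuous $p$ if and only if $\chi(L)=1$.*

*(b) It is removed by $\nabla g$ for some compactly supported $C^1$ function $g$ if and only if $L$ is contractible.*

**Proof.** The case $K=\{0\}$ is trivial. Only the components of $Qx$ and $p(x)$ in the span of $K$ matter. Perturbations of either kind can be restricted to that span, or extended from it by means of a cutoff. So we may assume that $M=\operatorname{int}K$ is nonempty. The statements are invariant under linear changes of variables, and we may also assume (3.1).

*Necessity.* Let $p$ have compact support and remove the solution. The continuous map

$$x\mapsto x-P(x+p(x))$$

has no zero, and it equals $\nabla e$ outside a compact set. Hence $\deg\nabla e=0$. By (2.3) and Proposition 2.1, $\chi(L)=1$.

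Suppose further that $p=\nabla g$ with $g$ compactly supported, and put $G=q-g$. The function $\operatorname{dist}(0,\nabla G(x)+N_K(x))$ is positive and lower semicontinuous. By (2.2) it is bounded away from zero. For large $T$, Proposition 2.2 gives

$$K\simeq\{x\in K\mid G(x)\le-T\}=\{x\in K\mid q(x)\le-T\}\simeq L,$$

where the last equivalence is radial. Since $K$ is convex, $L$ is contractible.

*Sufficiency.* We proceed in three steps.

*Step 1: a barrier.* On $M$ define

$$\varphi(x)=\log\int_{K^*}\exp(-\langle w,x\rangle)\,dw,$$

using Lebesgue measure on the span of $K^*$. Take $\varphi=0$ if $K=\mathbb R^n$. This is the standard barrier of the cone [**10**]. It is smooth and convex, and it tends to $+\infty$ at every boundary point of $K$. With $\theta=\dim K^*$, it satisfies

$$-\nabla\varphi(x)\in K^*,\qquad\langle-\nabla\varphi(x),x\rangle=\theta. \tag{4.1}$$

Put $\psi=q+\varphi$. Then $\nabla^2\psi+\frac12I$ is positive semidefinite. For each $z$, the function $\psi+\frac12|\cdot-z|^2$ has a unique minimizer in $M$. Therefore

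$$\zeta(x)=x+\nabla\psi(x)$$

is a diffeomorphism of $M$ onto $\mathbb R^n$. The minimum value $\tilde e(z)$ satisfies

$$\tilde e(\zeta(x))=\psi(x)+\tfrac12|\nabla\psi(x)|^2,\qquad\nabla\tilde e(\zeta(x))=\nabla\psi(x). \tag{4.2}$$

We compare $\tilde e$ with $e$. Let $z=\zeta(x)$ and $x_0=P(z)$. Then $z=(I+Q)x_0-w$, where $w\in K^*$ and $\langle w,x_0\rangle=0$. By (4.1),

$$\tfrac12|x-x_0|^2\le\langle(I+Q)(x-x_0),x-x_0\rangle=\langle-w-\nabla\varphi(x),x-x_0\rangle\le\theta.$$

Thus $\nabla\tilde e(z)-\nabla e(z)=x_0-x$ is bounded, and $\tilde e$ follows $e$. By (4.2), each set $\{x\in M\mid|\nabla\psi(x)|\le c\}$ is compact.

*Step 2: removal in the interior.* We construct a continuous vector field $V$ on $M$ that has no zeros and equals $\nabla\psi$ outside a compact subset of $M$. In case (b) it will be a gradient.

In case (a), $\nabla\tilde e$ has degree zero on large balls. Hopf's extension theorem [**12**, Chapter 5] gives a continuous map $Z$ without zeros that equals $\nabla\tilde e$ outside a ball. Take $V=Z\circ\zeta$.

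In case (b), Proposition 3.3 and Lemma 3.1 give a function $G$ without critical points such that $G-\tilde e$ has compact support. Choose $s_0>0$ with $\frac12|\nabla\tilde e|^2<s_0$ on that support. Choose a smooth function $\sigma$ such that $0\le\sigma'\le1$, $\sigma(s)=s$ for $s\le s_0$, and $\sigma$ is constant for $s\ge2s_0$. Set

$$\Psi=\psi+\sigma\big(\tfrac12|\nabla\psi|^2\big)+(G-\tilde e)\circ\zeta.$$

Where $\frac12|\nabla\psi|^2<s_0$, formula (4.2) gives $\Psi=G\circ\zeta$, which has no critical points. Near any other point the last term of $\Psi$ vanishes, and

$$\nabla\Psi=(I+\sigma'\,\nabla^2\psi)\nabla\psi\ne0,$$

because the matrix is positive definite. By Step 1, $\Psi-\psi$ is constant outside a compact subset of $M$. Take $V=\nabla\Psi$.

*Step 3: return to the closed cone.* Fix $d\in M$. There is $c>0$ with $\langle w,d\rangle\ge c|w|$ on $K^*$. We claim that, for small $\delta>0$,

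$$0\notin V(x+\delta d)+N_K(x)\quad\text{for all }x\in K. \tag{4.3}$$

Otherwise there are $\delta_j\downarrow0$ and points $x_j$ violating (4.3). These points lie on $\partial K$, since $V$ has no zeros. The points $x_j'=x_j+\delta_jd$ therefore leave every compact subset of $M$. For large $j$,

$$w_j:=\nabla\psi(x_j')=V(x_j')\in K^*,\qquad\langle w_j,x_j\rangle=0.$$

By (4.1),

$$Qx_j'=w_j-\nabla\varphi(x_j')\in K^*,\qquad0\le\langle Qx_j',x_j\rangle\le\theta.$$

If $|x_j|\to\infty$ along a subsequence, then a cluster point $u$ of the corresponding $x_j/|x_j|$ satisfies $u\in K$, $Qu\in K^*$ and $\langle Qu,u\rangle=0$. This contradicts isolation. So $\{x_j\}$ is bounded, and then

$$c|w_j|\le\langle w_j,d\rangle\le\langle Qx_j',d\rangle$$

shows that $\{w_j\}$ is bounded. By Step 1, the points $x_j'$ stay in a compact subset of $M$. This contradiction proves the claim.

Fix such a $\delta$ and put $p(x)=Qx-V(x+\delta d)$ on the open neighborhood $M-\delta d$ of $K$. By (4.3), $p(x)\notin F_0(x)$ on $K$. Moreover $p$ is bounded on $K$, because (4.1) gives

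$$c\delta\,|\nabla\varphi(x+\delta d)|\le\langle-\nabla\varphi(x+\delta d),\delta d\rangle\le\theta.$$

In case (b) we have $p=\nabla g$ with $g=q-\Psi(\cdot+\delta d)$, and $g$ grows at most linearly on $K$.

Replace $p$ by $\eta_Rp$ in case (a), and by $\nabla(\eta_Rg)$ in case (b). The new perturbation is unchanged on $RB$, and it is bounded on $K$ independently of $R\ge1$. By (2.2), it still removes the solution when $R$ is large. Finally, multiply $\eta_Rp$ or $\eta_Rg$ by a smooth cutoff supported in $M-\delta d$ and equal to 1 near $K\cap2RB$. This gives a compactly supported perturbation on all of $\mathbb R^n$. □

## 5. Persistence for Generalized Equations.

We return to (1.1). Write $J(p)$ for its solution set.

**Theorem 5.1.** *Let $C$ be a convex polyhedron, let $h$ be a $C^1$ function whose gradient is differentiable at $\bar x$, and let $0\in F(\bar x)$. Assume (1.2), and define $L$ by (1.3).*

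*(a) The point $\bar x$ persists under continuous perturbations if and only if $\chi(L)\ne1$.*

*(b) The point $\bar x$ persists under gradient perturbations if and only if $L$ is not contractible.*

*When persistence holds, there is a ball $U$ about $\bar x$ such that*

$$\emptyset\ne U\cap J(p)\subset\bar x+(2/m)\|p\|_UB$$

*for all $p$ in the class with $\|p\|_U$ sufficiently small, where $m$ is as in (2.2). The same conclusions hold when $C$ is any closed convex cone, $\bar x=0$ and $\nabla h(0)=0$.*

**Proof.** Take $\bar x=0$ and put $r(x)=\nabla h(x)-\nabla h(0)-Qx$. This is a gradient, and it is $o(|x|)$. The equivalence (2.1) holds in both settings, trivially so in the conical one. For small $x$ and $p(x)$, equation (1.1) therefore becomes

$$p(x)-r(x)\in F_0(x). \tag{5.1}$$

The bound on $U\cap J(p)$ follows from (2.2) once $|r(x)|\le m|x|/2$ on $U$. By Theorem 4.1, it remains to show that failure of persistence is equivalent to removal, for each of the two classes.

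Suppose that a compactly supported $p_0$ removes the solution of $0\in F_0(x)$. Lower semicontinuity and (2.2) give $c>0$ with

$$\operatorname{dist}(p_0(x),F_0(x))\ge c(1+|x|)\quad\text{for all }x.$$

The perturbations $p_t(x)=tp_0(x/t)$ belong to the same class as $p_0$, and they tend uniformly to zero as $t\downarrow0$. They satisfy

$$\operatorname{dist}(p_t(x),F_0(x))\ge c(t+|x|).$$

So (5.1) with $p=p_t$ has no solution in a fixed ball on which $|r(x)|\le c|x|$. Persistence fails.

Conversely, suppose that persistence fails. Choose first a small $\rho$, and then a small $p$ in the class, so that (5.1) has no solution in $2\rho B$ and $|p-r|\le m\rho/8$ there. In the continuous case put $p_0=\eta_\rho(p-r)$. In the gradient case write $p-r=\nabla g$ with $g(0)=0$, and put $p_0=\nabla(\eta_\rho g)$.

In both cases $p_0=p-r$ on $\rho B$, and $|p_0|\le5m\rho/8$ everywhere. By (2.2), $p_0$ removes the solution. □

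Subinvertibility is strictly stronger than the condition in (a), even at a local minimizer. Take $C=\mathbb R^2_+$ and

$$h(x)=\tfrac12x_1^2+2x_1x_2+\tfrac12x_2^2.$$

Then (1.2) holds and $L=\emptyset$, so the origin persists under continuous perturbations. For $0<s<1$, the solutions of $(1-s,s)\in F(x)$ lie on three branches:

$$(1-s,0)\ \text{ for }s\le\tfrac23,\qquad(s-\tfrac13,\tfrac23-s)\ \text{ for }\tfrac13\le s\le\tfrac23,\qquad(0,s)\ \text{ for }s\ge\tfrac13.$$

They form a Z-shaped curve, which admits no continuous selection. Since the solution sets are finite, a closed, bounded, convex-valued selection would be a continuous function. By homogeneity, $F$ is not subinvertible.

This example also shows that [**13**, Proposition 7.1], which derives subinvertibility from regularity and second-order sufficiency, needs a further hypothesis. The selection theorem used in its proof requires convex values.

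## 6. Application to Nonlinear Programming.

Consider the problem

$$\text{minimize }h(x)\quad\text{subject to }c_i(x)=0\ (i\in\mathcal E),\quad c_i(x)\le0\ (i\in\mathcal I), \tag{6.1}$$

with $C^2$ data, and let $(\bar x,\bar\lambda)$ be a Kuhn–Tucker pair. Discard the inactive inequalities. Divide the remaining ones into $\mathcal I_+$, where $\bar\lambda_i>0$, and $\mathcal I_0$, where $\bar\lambda_i=0$. Put $\mathcal J=\mathcal E\cup\mathcal I_+$ and $a_i=\nabla c_i(\bar x)$.

Let $Q$ be the Hessian in $x$ of the Lagrangian at $(\bar x,\bar\lambda)$. Define $L$ by (1.3), with

$$K=\{u\mid\langle a_i,u\rangle=0\ (i\in\mathcal J),\ \ \langle a_i,u\rangle\le0\ (i\in\mathcal I_0)\}.$$

For the Kuhn–Tucker system, condition (1.2) says that

$$Qu+\sum_iv_ia_i=0,\qquad u\in K,\qquad v_i\ge0,\ \ v_i\langle a_i,u\rangle=0\ \ (i\in\mathcal I_0) \tag{6.2}$$

has only the solution $(u,v)=(0,0)$.

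Say that the pair *persists under $C^1$ perturbations* if for every $\delta>0$ there is $\varepsilon>0$ with the following property: every problem whose data are within $\varepsilon$ of those of (6.1), in the $C^1$ norm on $\bar x+\delta B$, has a Kuhn–Tucker pair within $\delta$ of $(\bar x,\bar\lambda)$.

**Theorem 6.1.** *Suppose that (6.2) has only the zero solution. Then $(\bar x,\bar\lambda)$ persists under $C^1$ perturbations if and only if $L$ is not contractible. When $L$ is contractible, perturbations of the objective alone suffice to destroy persistence.*

**Proof.** We first eliminate the constraints in $\mathcal J$. Put $u=0$ in (6.2) and apply a theorem of the alternative. The vectors $a_i$, $i\in\mathcal J$, are linearly independent, and there is a vector $d$ orthogonal to them with $\langle a_i,d\rangle<0$ for $i\in\mathcal I_0$.

The case $u=0$ also controls the multipliers. If the data converge in $C^1$ and Kuhn–Tucker points converge to $\bar x$, then their multipliers are bounded and can cluster only at $\bar\lambda$. This remains true if the constraints in $\mathcal I_+$ are treated as equalities. We may therefore treat them as equalities and keep track only of $x$.

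Let $\pi$ be the orthogonal projection on the common null space of the $a_i$, $i\in\mathcal J$. The map

$$x\mapsto\big((c_i(x))_{i\in\mathcal J},\ \pi(x-\bar x)\big)$$

is a $C^2$ chart near $\bar x$. For $C^1$-close constraints, the corresponding maps are charts on a neighborhood of fixed size, with $C^1$-close inverses. Restriction to the equality manifold thus turns small perturbations of the data into small perturbations of the restricted data. Conversely, a perturbation of the restricted objective lifts by composition with $\pi(\cdot-\bar x)$.

On the unperturbed manifold $h$ equals the Lagrangian. The restricted objective therefore has zero gradient at $\bar x$, and its Hessian is the restriction of $Q$. We may now assume that $\mathcal J=\emptyset$, $\bar x=0$ and $\nabla h(0)=0$. The pair $(Q,K)$ is isolated by hypothesis. In the limits below, multipliers are bounded by taking inner products with $d$.

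Suppose that $L$ is contractible, and take $g$ from Theorem 4.1(b). We claim that, for small $t$, the problem with objective $h(x)-t^2g(x/t)$ has no Kuhn–Tucker point in some fixed neighborhood of 0.

Otherwise there are such points $x_j\to0$ for parameters $t_j\downarrow0$. Put $r_j=t_j+|x_j|$, and pass to a subsequence along which $x_j/r_j\to u$ and $t_j/r_j\to s$. Divide the Kuhn–Tucker conditions by $r_j$ and take limits. If $s=0$, we obtain $0\in F_0(u)$ with $|u|=1$. If $s>0$, we obtain $\nabla g(u/s)\in F_0(u/s)$. Both are impossible, so persistence fails.

Conversely, suppose that persistence fails. Then there are data $(h',c')$, arbitrarily $C^1$-close to $(h,c)$, that have no Kuhn–Tucker point in a fixed neighborhood of 0. Taking first $r$ small and then the data close, we can make

$$G(x)=\eta_1(x)\frac{h'(rx)-h'(0)}{r^2}+(1-\eta_1(x))\,q(x),$$

$$\gamma_i(x)=\eta_1(x)\frac{c_i'(rx)}{r}+(1-\eta_1(x))\,\langle a_i,x\rangle$$

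as close as we please to $q$ and $\langle a_i,\cdot\rangle$ in the $C^1$ norm.

The problem with data $(G,\gamma)$ has no Kuhn–Tucker point in $B$ or outside $2B$. When the approximation is close enough it has none in between, since a limit of such points would be a nonzero solution of $0\in F_0(u)$. We may also arrange that each $\langle\nabla\gamma_i,d\rangle$ is bounded above by a negative constant on $\mathbb R^n$.

The feasible set $D=\{x\mid\gamma_i(x)\le0\ \forall i\}$ then satisfies the Mangasarian–Fromovitz condition. Either $D=\mathbb R^n$, or $D$ is the epigraph of a continuous function in the direction $d$. In both cases it is contractible.

The function $\operatorname{dist}(0,\nabla G+N_D)$ is positive and lower semicontinuous, and by (2.2) it is bounded away from zero. For large $T$, Proposition 2.2 gives

$$D\simeq\{x\in D\mid G(x)\le-T\}=\{x\in K\mid q(x)\le-T\}\simeq L.$$

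Hence $L$ is contractible. □

## 7. Quadratic Programs and Undecidability.

For a quadratic program, (2.1) and homogeneity show that (1.2) holds exactly when the stationary point is isolated. We now show that the sets $L$ of such programs can have any finite homotopy type. The encoding of graphs by quadratic forms is in the spirit of Motzkin and Straus [**17**].

Let $\Gamma$ be a graph on $n$ vertices with adjacency matrix $A$, and consider

$$\text{minimize }\tfrac12\langle(2A-I)x,x\rangle\quad\text{subject to }x\ge0. \tag{7.1}$$

The *independence complex* $\operatorname{Ind}\Gamma$ has as its faces the sets of pairwise nonadjacent vertices.

**Proposition 7.1.** *The origin is the only stationary point of (7.1), and $L\simeq\operatorname{Ind}\Gamma$.*

**Proof.** Let $Q=2A-I$. At a stationary point, $x_i=2(Ax)_i$ whenever $x_i>0$. If $x\neq0$, choose a largest coordinate $x_i$. The vertex $i$ has a neighbor $j$ with $x_j>0$, and then $x_j=2(Ax)_j\ge2x_i$. This is a contradiction.

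For $x\in L$, let $y=(x-2Ax)_+$ be the positive part of $-Qx$. It is nonzero because $\langle Qx,x\rangle<0$. Its support is independent, since adjacent vertices in the support would satisfy both $x_i>2x_j$ and $x_j>2x_i$. Hence

$$\langle Qy,y\rangle=\langle Qx,y\rangle=-|y|^2<0,$$

and the segment from $x$ to $y$ lies in $L$.

If $x$ already has independent support, then $y=x$. Thus $L$ deformation retracts onto the set of nonzero nonnegative vectors with independent support. That set is homeomorphic to $\operatorname{Ind}\Gamma\times(0,\infty)$. □

For example, let $\Gamma$ consist of two triangles with a common vertex. Its independence complex is the disjoint union of a point and a circle. This has Euler characteristic 1 but is not contractible. In the resulting program with five variables, the origin persists under gradient perturbations but not under continuous ones.

We shall use a consequence of Novikov's theorem: no algorithm decides whether a finite simplicial complex of dimension at most five is contractible. See [**25**], and the appendix of [**23**] for this formulation.

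**Theorem 7.2.** *Persistence of the origin under gradient perturbations is undecidable in each of the following classes:*

*(a) the programs (7.1), with the graph as input;*

*(b) the programs of minimizing $x_{13}^2-x_1^2-\dots-x_{12}^2$ over a rational polyhedral cone in $\mathbb R^{13}$, with the cone as input, restricted to those cones for which the origin is the only stationary point.*

**Proof.** Let $X$ be a nonempty finite complex of dimension at most five. By Theorem 5.1(b), it suffices to compute from $X$ a program in the class with $L\simeq X$.

(a) Take the nonempty faces of $X$ as the vertices of $\Gamma$, and join two of them when neither contains the other. Then $\operatorname{Ind}\Gamma$ is the barycentric subdivision of $X$. Apply Proposition 7.1.

(b) Scale the objective to $q(a,t)=\frac14(t^2-|a|^2)$, with $a\in\mathbb R^{12}$. We first prove that a suitable cone exists.

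Embed $X$ piecewise linearly in $\mathbb R^{11}\subset S^{11}$ and take a smooth regular neighborhood [**11**]. This gives a smooth function $\omega$ on $S^{11}$ that has 0 as a regular value and satisfies $\{\omega<0\}\simeq X$. Extend $\omega$ to be positively homogeneous of degree one. For small $\varepsilon>0$, the function $\kappa(a)=|a|+\varepsilon\omega(a)$ is convex, and it is positive for $a\ne0$. For the cone $K_0=\operatorname{epi}\kappa$,

$$L=\{(a,t)\mid\kappa(a)\le t<|a|\}\simeq\{\omega<0\}\simeq X.$$

A nonzero stationary point of $q$ on $K_0$ would satisfy $t=|a|=\kappa(a)$ and $\nabla\kappa(a)=a/|a|$. This means $\omega(a)=0$ and $\nabla\omega(a)=0$, which is excluded. So $(Q,K_0)$ is isolated.

Choose rational polyhedral cones $K_j$ converging to $K_0$. Their maps $P_j$ converge uniformly on bounded sets, so their envelopes converge in the norm of $\mathcal H_{13}$. By Proposition 2.1, for large $j$ the pair $(Q,K_j)$ is isolated and has $L\simeq X$.

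Such a cone can be found by search. Isolation is decidable by quantifier elimination. The compact semialgebraic set $A^-(e)$ can be triangulated effectively [**1**]. By simplicial approximation, a homotopy equivalence between finite complexes has a finite certificate that can be checked. Enumerate all rational polyhedral cones and all candidate certificates until an isolated pair with $A^-(e)\simeq X$ appears. The preceding argument shows that the search terminates. □

**Corollary 7.3.** *(a) No first-order sentence in the language of ordered fields, with an additional predicate for $\operatorname{gph}F$, characterizes persistence under gradient perturbations among the programs of Theorem 7.2(b).*

*(b) For every computable function $d$, there is a program (7.1), in some number $n$ of variables, with the following property. The origin persists under gradients of polynomials of degree at most $d(n)$, but not under gradients of arbitrary polynomials.*

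**Proof.** For (a), substitute the semialgebraic description of $\operatorname{gph}F$ into the sentence and apply Tarski's decision procedure [**1**]. This would contradict Theorem 7.2(b).

For (b), persistence under gradients of polynomials of degree at most $d(n)$ is expressed by a first-order sentence computable from $\Gamma$. It is therefore decidable. By Theorem 7.2(a), it must hold for some program in which persistence under all gradients fails. Absence of solutions in a compact ball is stable under uniform approximation of $p$, and polynomials are dense in $C^1$ on the ball. So the destroying perturbations can be taken to be polynomial. □

Contingent derivatives, strict derivatives, and the Clarke and limiting coderivatives are all first-order definable from the graph. Part (a) thus excludes any necessary and sufficient condition for persistence under gradients that is stated as a first-order formula in these objects. Sufficient conditions of that kind, such as strong regularity, are unaffected.

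For arbitrary continuous perturbations the criterion is decidable, but it requires exact counting. The class $\mathrm{C_=P}$ consists of the languages defined by the vanishing of a difference of two $\#\mathrm P$ functions [**7**]. A complete problem is to decide whether two formulas in conjunctive normal form, in the same variables, have equally many satisfying assignments. The gadget below resembles the one used by Roune and Sáenz-de-Cabezón [**21**] for computing Euler characteristics.

**Theorem 7.4.** *Deciding whether the origin in (7.1) fails to persist under continuous perturbations is $\mathrm{C_=P}$-complete. This problem lies outside the polynomial hierarchy unless the hierarchy collapses.*

**Proof.** By Theorem 5.1(a) and Proposition 7.1, persistence fails exactly when

$$\iota(\Gamma):=1-\chi(\operatorname{Ind}\Gamma)=\sum_{T\text{ independent}}(-1)^{|T|}$$

vanishes, the empty set being included in the sum. This proves membership in $\mathrm{C_=P}$.

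Let $\Phi$ be a formula in $k$ variables. Add the clause $x\vee\neg x$ for each variable $x$. Form a graph $\Gamma_\Phi$ with one vertex for each literal and one for each clause. Join each literal to its negation and to the clauses that contain it.

An independent set consists of a consistent set of literals, together with any set of clauses containing none of those literals. The signed sum over the sets of clauses is zero unless the literals meet every clause. In that case they form a satisfying assignment. Hence

$$\iota(\Gamma_\Phi)=(-1)^k\,\#\Phi,$$

where $\#\Phi$ is the number of satisfying assignments.

The function $\iota$ is multiplicative under disjoint union, and it equals $1-j$ on the complete graph $\mathsf K_j$. On the join of three graphs, obtained by adding all edges between different graphs, it equals $\iota_1+\iota_2+\iota_3-2$.

Given $\Phi_1$ and $\Phi_2$, take the join of $\Gamma_{\Phi_1}$, $\Gamma_{\Phi_2}\sqcup\mathsf K_2$ and $\mathsf K_2\sqcup\mathsf K_3$. Its value of $\iota$ is $(-1)^k(\#\Phi_1-\#\Phi_2)$. This proves hardness.

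Finally, values of $\#\mathrm P$ functions can be guessed and then verified with a $\mathrm{C_=P}$ oracle. Toda's theorem [**24**] therefore gives $\mathrm{PH}\subset\mathrm P^{\#\mathrm P}\subset\mathrm{NP}^{\mathrm{C_=P}}$, and the last assertion follows. □
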